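# The Cost of Removing a Pole at the Origin in Series-Parallel Mechanical Circuit Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper investigates how many elements can be wasted when the series-parallel synthesis of a positive-real admittance begins by extracting the whole pole at the origin as a parallel spring. Among admittances realizable with $N$ dampers, springs, and inerters, the function left after this extraction is shown to need order $N\log N$ elements in the worst case. The loss is therefore not bounded by any constant factor.

An explicit ladder with $m$ inerters, $2m$ springs, and one damper has admittance $F_m(s)+1/(8s)$. Every series-parallel realization of $F_m(s)$ contains at least $(1/16-o(1))\,m\ln m$ inerters, and the same bound holds for its springs. For this family, the least number of elements realizing $F_m(s)+k/s$ is determined, up to absolute constant factors, for every static stiffness $k\ge0$. A second family needs order $m\log m$ elements whatever stiffness is added. All results concern exact series-parallel realization, and the logarithmic separation is asymptotic.

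*Keywords:* Passivity, positive-real function, circuit synthesis, inerter, static stiffness, Foster preamble.

## 1 Introduction

*Passive circuit synthesis* seeks a network of passive elements with a prescribed driving-point function. Such a function must be positive-real [1], and the Bott-Duffin procedure [2] realizes every positive-real function by a series-parallel circuit of resistors, inductors, and capacitors. With the inerter [3], the same theory produces mechanical controllers made of dampers, springs, and inerters. Each mechanical element adds weight and cost, so the number of elements matters.

Minimal realizations have mainly been studied at low degrees. Jiang and Smith [4] treated five-element realizations of biquadratic functions, and Hughes [5] treated series-parallel circuits with three energy storage elements. Hughes and Smith [6] proved that a biquadratic minimum function needs six energy storage elements in a series-parallel circuit. For arbitrary circuits, Hughes [7] showed that almost all such functions need five.

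A suspension strut must carry a static load, so its admittance has the form $Y(s)=k/s+F(s)$, where $k>0$ and $F$ is positive-real and finite at the origin. Low-degree admittances of this form were studied in [8]–[10]. The standard first step, which belongs to the Foster preamble, is to extract the spring $k$ and then realize $F$. Wang, Chen, and Liu [10] characterized the bicubic admittances of this form that have six-element series-parallel realizations. Several of their configurations extract only part of the pole, or none of it, and their examples use six elements where the standard procedure uses ten.

This raises the question of how much the standard first step can cost when the remainder $F$ is realized optimally. Since $F$ has lower degree than $Y$ and the same real part on the imaginary axis, one might expect to lose at most a constant factor.

This paper shows that the worst-case factor for admittances realizable with $N$ elements has order $\log N$ (Theorem 3). The main step is a lower bound for an explicit function that differs by one spring from the admittance of a one-damper ladder (Theorem 2). The bound holds separately for inerters and for springs, however many elements of the other types are allowed. The dependence of the element count on $k$ is then determined up to constant factors for this family.

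Compared with [4]–[10], the results here hold at unbounded degree and involve no enumeration of configurations. Several ingredients are classical. The analysis of blocked dampers at a frequency of zero dissipation follows [6], [7], [11]. Counting storage elements by matrix ranks goes back to reactance extraction [12]. The fixed signs of the element velocities are Duffin's confluence property [13]. The new argument combines these tools across many frequencies. The upper bounds use Miyata's splitting of the even part [14] and zero shifting in the manner of Fujisawa [15].

Throughout, a *circuit* is a one-port series-parallel damper-spring-inerter circuit with positive, finite element values. The results apply equally to series-parallel RLC circuits.

## 2 Notations

Let $j=\sqrt{-1}$. For a real-rational function $H$, let $\deg H$ denote its McMillan degree. The relation $f\asymp g$ means that $f/g$ lies between two positive absolute constants. A real symmetric kernel $\mathcal A(\sigma,\rho)$ is *positive semidefinite* if every finite matrix $[\mathcal A(\sigma_a,\sigma_b)]$ is. Define
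$$\omega_i:=4^{-i},\qquad W_i:=(\omega_{i+1},\omega_i].$$
For a given circuit, $n_*$ denotes the smaller of its number of springs and its number of inerters.

## 3 Problem Formulation

A real-rational function is *positive-real* if it is analytic with nonnegative real part for $\Re s>0$. A damper, a spring, and an inerter have admittances $c$, $k/s$, and $bs$. A circuit is a single element, or the series or parallel connection of two circuits. One such binary construction tree is fixed for each circuit, and its nodes are called *subcircuits*.

For a nonzero positive-real $Y$, let $\nu(Y)$ be the least number of elements in a circuit with admittance $Y$. Duality, frequency inversion, and frequency scaling give
$$\nu(1/Y)=\nu(Y(1/s))=\nu(Y(as))=\nu(Y),\qquad a>0. \tag{1}$$
Moreover, $\deg Y\le\nu(Y)$ and $\nu(Y_1+Y_2)\le\nu(Y_1)+\nu(Y_2)$. Poles of a positive-real function on $j\mathbb R\cup\{\infty\}$ are simple with positive residues, and removing them partly or completely preserves positive-realness [16].

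The first task is to determine the growth of
$$\Pi(N):=\max\{\nu(F):\ \nu(F+k/s)\le N\text{ for some }k>0\},$$
where $F$ ranges over the nonzero positive-real functions that are finite at the origin. Thus $1+\Pi(N)$ is the worst-case size, on admittances realizable with $N$ elements, of the best synthesis that begins with complete removal of the pole.

The following family will be used. Let $F_0:=1$ and
$$F_m(s):=\Phi\big(4s,F_{m-1}(4s)\big),\qquad \Phi(u,F):=\frac{u+(1+2u^2)F}{2(2+u^2+uF)}. \tag{2}$$
Then $\deg F_m\le2m$ and $F_m(0)=4^{-m}$. The second task is to determine the order of $\nu(F_m+k/s)$ for all $m\ge1$ and $k\ge0$. It will be expressed through
$$r(m,k):=\big|\{i\in\{1,\dots,m\}:\ k\le16^{-i}\}\big|. \tag{3}$$

## 4 Main Results

Lemmas 1–4 concern general circuits. Theorem 1 constructs realizations of $F_m+k/s$, and Theorem 2 bounds all realizations from below when $k$ is small. Theorem 3 combines them.

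### 4.1 Basic Lemmas

For a subcircuit $v$ with admittance $Y_v$, put $M_v(s):=Y_v(s)/s$. The whole circuit is denoted by $o$, and this subscript is usually omitted. For an element $e$, the function $M_e$ is $b_e$, $c_e/s$, or $k_e/s^2$, so it is nonincreasing on the positive axis.

A family of numbers $(y_v)$ is *compatible* if $y_v=y_{v'}=y_{v''}$ whenever $v$ is the parallel connection of $v'$ and $v''$, and $y_v=y_{v'}+y_{v''}$ whenever it is their series connection. Let $x_v(s)$ be the velocity across $v$ for unit port velocity. This is the compatible family with $x_o=1$ and $x_{v'}=x_vY_v/Y_{v'}$ at series connections. In particular, $x_v(\sigma)>0$ for $\sigma>0$.

Induction on the tree gives Tellegen's identity
$$\sum_{e\in v}M_e(s)x_e(s)y_e=M_v(s)x_v(s)y_v \tag{4}$$
for every compatible $y$. For $\sigma,\rho>0$, it implies
$$\sum_{e\in v}\big(M_e(\sigma)-M_e(\rho)\big)x_e(\sigma)x_e(\rho)=\big(M_v(\sigma)-M_v(\rho)\big)x_v(\sigma)x_v(\rho), \tag{5}$$
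$$\sum_eM_e(\sigma)\,|y_e-y_ox_e(\sigma)|^2=\sum_eM_e(\sigma)|y_e|^2-M(\sigma)|y_o|^2. \tag{6}$$
Define the *share* and the *damper share* of $v$ at $\sigma>0$ by
$$\mu_v:=M_vx_v^2=\sum_{e\in v}M_ex_e^2,\qquad D_v:=\sum_{\text{dampers }e\in v}M_ex_e^2 .$$

**Definition 1.** A subcircuit is *lossy* if it contains a damper. Its *core* is then the smallest subcircuit containing all its dampers. A subcircuit is *resonant* at $\omega>0$ if its admittance has a zero or a pole at $j\omega$. Among the lossy subcircuits resonant at $\omega$, the maximal ones form the set $\mathcal C(\omega)$.

**Lemma 1.** *Suppose that the admittance of a lossy circuit is finite and purely imaginary at $j\omega$ for every $\omega$ in a finite set $Z\subset(0,\infty)$. Then:*

1. *For $\omega\in Z$, every damper lies in exactly one member of $\mathcal C(\omega)$.*
2. *$|Z|\le\sum_{\omega\in Z}|\mathcal C(\omega)|\le n_*$.*
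3. *For each integer $q\ge1$, there is a family of fewer than $2^q$ subcircuits that contains the core of every member of $\mathcal C(\omega)$ whenever $\omega\in Z$ and $|\mathcal C(\omega)|\le q$.*

*Proof:* Call $v$ *reactive* at $\omega$ if $Y_v(j\omega)\in j\mathbb R\cup\{\infty\}$. At each connection, two positive-real immittances are added: admittances in parallel, impedances in series. If their sum is finite and imaginary at $j\omega$, then so are both terms. Hence the children of a reactive, nonresonant subcircuit are reactive. The whole circuit is reactive and a damper is not, so every path from $o$ to a damper meets a resonant subcircuit. This proves Part 1.

Each member of $\mathcal C(\omega)$ contains a minimal lossy reactive subcircuit $v$. The sum of immittances at $v$ has a pole at $j\omega$, since otherwise a lossy child of $v$ would be reactive. A child supplying this pole is reactive, so it has no damper. It is therefore a maximal damper-free subcircuit. Distinct members of $\mathcal C(\omega)$ give distinct such subcircuits.

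For a damper-free subcircuit $w$, both $sY_w$ and $Y_w/s$ are rational in $s^2$. By induction, their degrees in $s^2$ are at most the number of inerters and the number of springs in $w$, respectively. So the number of positive frequencies at which $w$ supplies a pole to its parent is at most each of these numbers. Summing over the maximal damper-free subcircuits gives the upper bound in Part 2. The lower bound follows from Part 1.

The cores form a binary tree whose leaves are the dampers. By Part 1, the cores of the members of $\mathcal C(\omega)$ partition these leaves. If one of them has depth $h$, each of the $h$ branches leaving its path to the root contains another, so $h\le|\mathcal C(\omega)|-1$. Fewer than $2^q$ nodes have depth at most $q-1$. ∎

**Lemma 2.** *Suppose that $M$ is analytic and real at $j\omega$, where $\omega>0$. For $\sigma>0$, put*
$$J:=\tfrac12\Re\big(j\omega M'(j\omega)\big),\qquad S:=(1+\omega^2/\sigma^2)J.$$
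*Then every subcircuit $v$ resonant at $\omega$ satisfies*
$$\sqrt{\mu_v(\sigma)}\le\sqrt S+\sqrt{S+M(j\omega)-M(\sigma)} .$$

*Proof:* By (4), $Y(s)=\sum_eY_e(s)|x_e(s)|^2$. At $s=\varepsilon+j\omega$ with $\varepsilon\downarrow0$, this gives
$$\sum c_e|x_e|^2+\varepsilon\sum b_e|x_e|^2+\frac{\varepsilon}{|s|^2}\sum k_e|x_e|^2=\Re Y(s)=O(\varepsilon). \tag{7}$$
So each rational function $x_e$ is analytic at $j\omega$, and it vanishes there if $e$ is a damper. Every $x_w$ is a sum of functions $x_e$, and every $M_wx_w$ is a sum of functions $M_ex_e$, so these are also analytic at $j\omega$.

Put $y_w:=x_w(j\omega)$ and
$$T_w:=\sum_{\text{inerters }e\in w}b_e|y_e|^2,\qquad U_w:=\omega^{-2}\sum_{\text{springs }e\in w}k_e|y_e|^2 .$$
By (4), $T_w-U_w=(M_wx_w)(j\omega)\,\overline{y_w}$. This equals $M(j\omega)$ for $w=o$. It vanishes for $w=v$, because one of the two factors is zero. Dividing (7) by $\varepsilon$ and passing to the limit gives $T+U=\Re Y'(j\omega)=M(j\omega)+2J$. Hence $U=J$.

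In the norm $\|z\|^2:=\sum_eM_e(\sigma)|z_e|^2$, one has $\|y\|^2=M(j\omega)+S$. The elements of $v$ contribute $(1+\omega^2/\sigma^2)U_v\le S$ to this sum. By (6), $\|y-x(\sigma)\|^2=S+M(j\omega)-M(\sigma)$. The triangle inequality on the elements of $v$ completes the proof. ∎

The next lemma limits the total damper share that one subcircuit can supply while its own share stays bounded.

**Lemma 3.** *Let $0<\sigma_0<\sigma_1$ and $A,B>0$, with $M(\sigma_0)-M(\sigma_1)\le B$. If $\mu_v\le A$ on a measurable set $\Sigma\subset[\sigma_0,\sigma_1]$, then*
$$\int_\Sigma D_v(\sigma)\frac{d\sigma}{\sigma}\le2A\big(1+\ln(1+B/A)\big).$$

*Proof:* Let $g:=-\sigma M_v'/M_v$. Dividing (5) by $\rho-\sigma$ and letting $\rho\to\sigma$ gives
$$\mu_vg=\sum_{e\in v}(-\sigma M_e')x_e^2\ge D_v\ge0 .$$
For $\sigma_0\le\sigma<\rho\le\sigma_1$, all terms on the left of (5) are nonnegative, because the velocities are positive. The sum for $v$ is thus at most the sum for $o$, which is at most $B$. With $R:=\sqrt{M_v(\sigma)/M_v(\rho)}\ge1$, this reads
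$$(R-R^{-1})\sqrt{\mu_v(\sigma)\mu_v(\rho)}\le B .$$
If $\mu_v\ge t>0$ at both points, then $R\le1+B/t$. Therefore the integral of $g\,d\sigma/\sigma$ over $\Sigma\cap\{\mu_v\ge t\}$ is at most $2\ln(1+B/t)$. Integration over $t$ yields
$$\int_\Sigma\mu_vg\,\frac{d\sigma}{\sigma}\le\int_0^A2\ln(1+B/t)\,dt\le2A\big(1+\ln(1+B/A)\big).\qquad∎$$

**Lemma 4.** *There is an absolute constant $C$ such that every nonzero positive-real $H$ of degree at most $n$ satisfies $\nu(H)\le C(n+1)\ln(n+2)$.*

*Proof:* See Appendix A. ∎

Lemma 4 is auxiliary, and no priority is claimed for it. It is obtained from the techniques of [14], [15] and serves only to show that the lower bounds have the right order.

### 4.2 Realizations Using the Static Stiffness

Let $\mathcal L_m$ be the ladder whose stages $l=1,\dots,m$, numbered from the port, each consist of a series arm followed by a shunt arm, as in Table 1.

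**Table 1.** Element values of $\mathcal L_m$. Two elements in one arm are in parallel.

| Stage | Series arm | Shunt arm |
|---|---|---|
| $l<m$ | spring $4^{-l}$, inerter $4^l$ | spring $\frac78\,4^{-l}$ |
| $l=m$ | spring $4^{-m}$, inerter $4^m$ | spring $4^{-m}$, damper $1$ |

**Lemma 5.** *For $m\ge1$, the admittance of $\mathcal L_m$ is $F_m(s)+1/(8s)$. In particular, $F_m$ is positive-real.*

*Proof:* Put $u_l:=4^ls$ and $G_l(s):=F_{m-l}(4^ls)$, so that $G_m=1$ and $G_{l-1}=\Phi(u_l,G_l)$. Direct calculation gives
$$\left(\frac1{u+u^{-1}}+\frac1{u^{-1}+F}\right)^{-1}=\frac1{2u}+\Phi(u,F). \tag{8}$$
Series arm $l$ has admittance $u_l+u_l^{-1}$. Suppose that the admittance behind it is $u_l^{-1}+G_l$, as it is for $l=m$. By (8), the admittance including this arm is $1/(8u_{l-1})+G_{l-1}$. For $l>1$, the preceding shunt arm adds $7/(8u_{l-1})$, which continues the induction. The case $l=1$ gives the stated admittance, and removing its pole at the origin leaves $F_m$. ∎

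**Lemma 6.** *Let $P(s):=F_m(s)/s$, let $D^0$ be the damper share of $\mathcal L_m$, and let $1\le i\le m$.*

1. *$P$ is analytic at $j\omega_i$, with $P(j\omega_i)\in[i+1,i+2]$ and $\frac12j\omega_iP'(j\omega_i)\in[0,4]$.*
2. *For $\omega_{i+1}\le\sigma\le\omega_i$, one has $i-6\le P(\sigma)\le i+4$ and $D^0(\sigma)\ge\exp(-7)$.*

*Proof:* See Appendix B. ∎

Thus the inertances in $\mathcal L_m$ grow geometrically, but the springs scale them so that each contributes about one unit to $P$.

**Lemma 7.** *Let $r\ge0$ be an integer, $m\ge2r+2$, and $k>16^{-r-1}$. Then $\nu(F_m+k/s)\le3m+\nu(H)$ for some nonzero positive-real $H$ of degree at most $4r+3$.*

*Proof:* See Appendix C. ∎

**Theorem 1.** *Let $m\ge1$. If $k\ge1/8$, then $F_m+k/s$ is realizable with $m$ inerters, at most $2m+1$ springs, and one damper. For every $k\ge0$, with $r=r(m,k)$,*
$$\nu(F_m+k/s)\le3m+C(4r+4)\ln(4r+5).$$

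*Proof:* The first statement follows from Lemma 5, after adding a parallel spring $k-1/8$ if necessary. If $m\le2r+1$, the degree is at most $4r+3$ and Lemma 4 applies. Otherwise $r<m$, so $k>16^{-r-1}$ by (3), and Lemmas 4 and 7 apply. ∎

### 4.3 Realizations with Small Static Stiffness

The lower bound compares two facts. A realization with few springs or few inerters must have a substantial damper share over many windows $W_i$. By Lemmas 1–3, few subcircuits are available to supply that share, and each can supply only a logarithmic amount. The next lemma makes the first fact precise.

**Lemma 8.** *Let a circuit realize $F_m+k/s+bs$, where $k,b\ge0$. For every $I\subset\{1,\dots,m\}$ and every integer $q\ge1$, its damper share satisfies*
$$\sum_{i\in I}\int_{W_i}D(\sigma)\frac{d\sigma}\sigma\ \ge\ 2\pi\exp\!\Big(-7-\frac{\pi^2q}{\ln4}\Big)\,\big(q|I|-n_*\big).$$

*Proof:* Define the positive semidefinite kernels
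$$\mathcal B:=2\sum b_ex_e(\sigma)x_e(\rho),\quad \mathcal K:=\frac2{\sigma\rho}\sum k_ex_e(\sigma)x_e(\rho),\quad \mathcal D:=\frac2{\sigma+\rho}\sum c_ex_e(\sigma)x_e(\rho).$$
The diagonal of $\mathcal D$ is $D$, and one of $\mathcal B,\mathcal K$ has rank at most $n_*$. By (4),
$$\mathcal B+\mathcal D=2\,\frac{\sigma Y(\sigma)-\rho Y(\rho)}{\sigma^2-\rho^2},\qquad \mathcal K+\mathcal D=2\,\frac{\sigma Y(\rho)-\rho Y(\sigma)}{\sigma^2-\rho^2},$$
with the diagonal values given by continuity. These sums depend only on the admittance. Marking the kernels of $\mathcal L_m$ by the superscript $0$, one obtains
$$\mathcal B+\mathcal D-\mathcal D^0=\mathcal B^0+2b,\qquad \mathcal K+\mathcal D-\mathcal D^0=\mathcal K^0+\frac{2(k-1/8)}{\sigma\rho}. \tag{9}$$

Both right-hand sides are positive semidefinite. For the second, multiply (6) for $\mathcal L_m$ by $\sigma^2$ and let $\sigma\to0$. This gives $\sum k_e|y_e|^2\ge|y_o|^2/8$ for every compatible family on $\mathcal L_m$. It suffices to apply this to linear combinations of the velocity families at different points.

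Put $h:=(\ln4)/q$, fix $\tau\in[0,1)$, and sample the kernels at the $q|I|$ points $\sigma_a=\exp(-(a+\tau)h)$, $a\in\mathbb Z$, that lie in $\bigcup_{i\in I}W_i$. Since $\mathcal L_m$ has one damper,
$$\frac{\mathcal D^0(\sigma,\rho)}{\sqrt{D^0(\sigma)D^0(\rho)}}=\frac{2\sqrt{\sigma\rho}}{\sigma+\rho}=\int_{\mathbb R}\frac{(\sigma/\rho)^{j\xi}}{\cosh\pi\xi}\,d\xi .$$
On $|\xi|\le\pi/h$, the functions $\sigma_a^{j\xi}$ are orthogonal with squared norm $2\pi/h$, and $1/\cosh\pi\xi\ge\exp(-\pi^2/h)$. By Lemma 6, every eigenvalue of the sampled matrix $\mathcal D^0$ is therefore at least
$$\lambda:=(2\pi/h)\exp(-7-\pi^2/h).$$

One of the sampled matrices $\mathcal B,\mathcal K$ has a null space of dimension at least $q|I|-n_*$. By (9), $z^{\mathrm T}\mathcal Dz\ge\lambda z^{\mathrm T}z$ on that space. Hence
$$\sum_aD(\sigma_a)=\operatorname{trace}\mathcal D\ge\lambda\,(q|I|-n_*).$$
Multiplying by $h$ and integrating over $\tau$ proves the lemma. ∎

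**Theorem 2.** *Let $m\ge1$ and $k,b\ge0$. Every series-parallel realization of $F_m+k/s+bs$ satisfies $n_*\ge m$. If $r$ is an integer with $2\le r\le m$ and $k\le16^{-r}$, then also*
$$n_*\ \ge\ \frac r{16}\big(\ln r-\ln(1+\ln r)-28\big). \tag{10}$$

*Proof:* The circuit is lossy, because $F_m(0)\ne0$ shows that its admittance is not odd. By Lemma 6, the function $M=P+k/s^2+b$ is analytic and real at $j\omega_1,\dots,j\omega_m$. Lemma 1 gives $n_*\ge m$.

Now let $i\le r$ and $\sigma\in W_i$. In Lemma 2 at $\omega=\omega_i$, Lemma 6 gives
$$J\le4+16^ik\le5,\qquad S\le85,\qquad M(j\omega_i)-M(\sigma)\le8 .$$
So each member of $\mathcal C(\omega_i)$, and hence its core, has share at most $(\sqrt{85}+\sqrt{93})^2<400$ throughout $W_i$. Moreover,
$$M(\omega_{r+1})-M(\omega_1)\le P(\omega_{r+1})+16^{r+1}k\le r+20 .$$

Put $q:=\lfloor2n_*/r\rfloor+2$ and $I:=\{i\le r:|\mathcal C(\omega_i)|\le q\}$. By Part 2 of Lemma 1, $q(r-|I|)\le n_*$. Thus
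$$q|I|-n_*\ge qr-2n_*\ge r .$$

For $i\in I$, the function $D$ is the sum of the damper shares of the cores of the members of $\mathcal C(\omega_i)$. By Part 3 of Lemma 1, fewer than $2^q$ distinct cores occur. Apply Lemma 3 to each of them with $A=400$ and $B=r+20$, taking $\Sigma$ to be the union of the windows $W_i$, $i\in I$, for which it occurs. Since $1+B/A\le r$,
$$\sum_{i\in I}\int_{W_i}D(\sigma)\frac{d\sigma}\sigma\le2^q\cdot800\,(1+\ln r).$$
Compare this with Lemma 8. Since $\ln2+\pi^2/\ln4<8$ and $7+\ln(400/\pi)<12$, it follows that
$$\ln r\le12+\ln(1+\ln r)+8q\le28+\ln(1+\ln r)+16n_*/r ,$$
which is (10). ∎

### 4.4 Summary

**Theorem 3.** *The following statements hold for exact realization by series-parallel circuits.*

1. *Uniformly in $m\ge1$ and $k\ge0$, with $r=r(m,k)$,*
$$\nu(F_m+k/s)\asymp m+r\ln(r+1).$$
*The least possible number of inerters has the same order, and so does the least possible number of springs.*
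2. *$\Pi(N)\asymp N\ln N$ for $N\ge4$.*
3. *Uniformly in $m\ge1$ and $k\ge0$,*
$$\nu\big(F_m(1/s)+k/s\big)\asymp m\ln(m+1).$$

*Proof:* Part 1 follows from Theorems 1 and 2. The lower bound uses both (10) and $n_*\ge m$ for large $r$, and only $n_*\ge m$ for bounded $r$.

For Part 2, take $m=\lfloor(N-1)/3\rfloor$. The ladder $\mathcal L_m$ has $3m+1\le N$ elements, so $\Pi(N)\ge\nu(F_m)\asymp N\ln N$. Conversely, $\nu(F+k/s)\le N$ implies $\deg F\le N$, and Lemma 4 applies.

For Part 3, equation (1) gives $\nu(F_m(1/s)+k/s)=\nu(F_m(s)+ks)$. Apply Theorem 2 with zero stiffness and $r=m$, together with Lemma 4. ∎

**Remark 1.** By Part 1, for a sequence $0<k_m\le1$, the admittances $F_m+k_m/s$ have realizations of size $O(m)$ if and only if $\ln(1/k_m)=O(m/\ln m)$.

**Remark 2.** The constants have not been optimized, and (10) improves on $n_*\ge m$ only for extremely large $m$. It determines a growth rate and is not a useful numerical bound at the degrees met in suspension design. Lemmas 1 and 3 use the series-parallel structure, and no lower bound is claimed for bridge circuits.

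## 5 Examples of Circuit Synthesis

**Example 1.** For $m=1$ and $k=1/4$,
$$F_1(s)=\frac{32s^2+4s+1}{32s^2+8s+4},\qquad F_1(s)+\frac1{4s}=\frac{32s^3+12s^2+3s+1}{32s^3+8s^2+4s}.$$
This bicubic admittance belongs to the class studied in [10]. It is realized with five elements by $\mathcal L_1$ in parallel with a spring $1/8$.

Since $F_1(j/4)=j/2$, the remainder $F_1$ is a biquadratic minimum function. Every series-parallel realization of such a function has at least six energy storage elements [6] and two dampers [7, Theorem 4]. Complete removal of the pole therefore forces at least nine elements in total.

**Example 2.** For $m=2$, with $u=4s$,
$$F_2(s)=\frac{64u^4+40u^3+42u^2+8u+1}{2(32u^4+40u^3+72u^2+17u+8)} .$$
The admittance $F_2+1/(8s)$ is realized by $\mathcal L_2$, which has springs $1/4$, $7/32$, $1/16$, $1/16$, inerters $4$ and $16$, and a unit damper. Direct evaluation gives $F_2(j/4)=j/2$ and $F_2(j/16)=11j/58$. Hence $P(j\omega_1)=2$ and $P(j\omega_2)=88/29$, in agreement with Lemma 6.

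## 6 Conclusion

This paper has shown that complete removal of the pole at the origin can turn an admittance with an $N$-element series-parallel realization into one that needs order $N\log N$ elements, and that no larger order is possible. The worst order is attained by an explicit ladder with one damper. For that family, the order of the minimal series-parallel element count has been determined for every static stiffness. For the frequency-inverted family, no amount of stiffness lowers the order.

## Appendix A. Proof of Lemma 4

**Even parts.** For a nonzero positive-real $H=\alpha/\beta$ in lowest terms, put
$$E_H(s):=\alpha(s)\beta(-s)+\alpha(-s)\beta(s).$$
This even polynomial, defined up to a positive factor, is nonnegative on $j\mathbb R$. It is unchanged when $H$ is inverted or $\ell s$ is subtracted from $H$. Removing a pole pair $\pm j\Omega$ divides it by $(s^2+\Omega^2)^2$, and removing a pole at $0$ divides it by $-s^2$. Complete removal of poles on $j\mathbb R\cup\{\infty\}$ costs one element per unit decrease in degree. If $\deg E_H<2\deg H$, then $H$ or $1/H$ has a pole at infinity.

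Call $H$ *axial* if $E_H\not\equiv0$ and all roots of $E_H$ lie on $j\mathbb R$. Then $E_H$ is a constant multiple of $s^{2a}\prod_{i=1}^t(s^2+\Omega_i^2)^2$, and the numbers $\Omega_i>0$ are the *frequencies* of $H$. Call $H$ *reduced* if it also has no pole or zero on $j\mathbb R\cup\{\infty\}$. Its degree is then $2t$.

Let $g(t)$ be the supremum of $\nu$ over reduced functions of degree at most $2t$, so that $g(0)=1$. Repeated pole removal shows that an axial $H$ with at most $t$ frequencies satisfies
$$\nu(H)\le\deg H+g(t). \tag{A.1}$$

The following standard construction is also needed. Let $R$ be even, real-rational, and finite and nonnegative on $j\mathbb R\cup\{\infty\}$. Let $[R]$ be $R(\infty)/2$ plus the principal parts of $R$ at its left half-plane poles. Then $[R](s)+[R](-s)=R(s)$, and $[R]$ is positive-real. If $R\not\equiv0$, then $E_{[R]}$ is a constant multiple of the numerator of $R$ in lowest terms.

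**Phases.** For a nonzero real polynomial $\alpha$ without roots in $\Re s>0$, and for $\Omega>0$, define
$$\theta(\alpha,\Omega):=\lim_{\varepsilon\downarrow0}\sum_{\alpha(\zeta)=0}\arg(\varepsilon+j\Omega-\zeta),$$
where roots are counted with multiplicity. Then $0\le\theta(\alpha,\Omega)\le\frac\pi2\deg\alpha$. A real root contributes a positive amount. A factor $s^2+\Omega_0^2$ contributes $0$, $\pi/2$, or $\pi$ according as $\Omega<\Omega_0$, $\Omega=\Omega_0$, or $\Omega>\Omega_0$. For a nonzero positive-real $H=\alpha/\beta$,
$$\theta(\alpha,\Omega)-\theta(\beta,\Omega)=\lim_{\varepsilon\downarrow0}\arg H(\varepsilon+j\Omega)\in[-\pi/2,\pi/2]. \tag{A.2}$$

**Lemma A.1.** *Let $E_H(j\Omega)=0$ and $\alpha_\ell:=\alpha-\ell s\beta$. If $H-\ell s$ is positive-real and $\alpha_\ell(j\Omega)\ne0$ for all $\ell$ in an interval, then $\theta(\alpha_\ell,\Omega)$ is constant on that interval.*

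*Proof:* The phase is the change of argument of $\alpha_\ell$ along the segment from $1$ to $j\Omega$, which contains no root. It is therefore continuous in $\ell$. Since $\Re\big(\alpha(j\Omega)\overline{\beta(j\Omega)}\big)=0$, the nonzero values $\alpha_\ell(j\Omega)$ lie on one line through the origin. ∎

**The recursion.** Let $H$ be reduced of degree $2t\ge2$. Scale the frequency so that at most $t/2$ of the $\Omega_i$ are below $1$ and at most $t/2$ are above $1$. Put $d:=12t+2$ and $R:=H(s)+H(-s)$. Then $H=V+V^+$, where
$$V:=\Big[\frac R{1+s^{2d}}\Big],\qquad V^+:=\Big[\frac{s^{2d}R}{1+s^{2d}}\Big].$$
The function $V$ has degree $2t+d$ and satisfies $E_V=E_H$. Its denominator contains $d/2$ factors $s^2+as+1$ with $a>0$, each of phase at least $\pi/2$ for $\Omega\ge1$.

Starting from $G=V$, repeat the following step as long as $G$ has a frequency $\Omega\ge1$ and $\deg E_G<2\deg G$. Invert $G$ if necessary, so that it has a pole at infinity with principal part $Ls$.

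- (a) If $G-\ell s$ has a zero or a pole at such a point $j\Omega$ for some $\ell\in[0,L]$, subtract $\ell s$. Then remove that pole pair from the result or from its reciprocal.
- (b) Otherwise, subtract $Ls$.

Each step lowers the degree and costs at most $3/2$ elements per unit decrease. There are at most $t$ steps of type (a).

Suppose that a frequency $\Omega\ge1$ remains at the end. At each stage, let $\Theta$ be the sum of the phases at $\Omega$ of the numerator and the denominator. By (A.2), $\Theta$ is within $\pi/2$ of twice the phase of the denominator. Initially, therefore, $\Theta\ge(d-1)\pi/2>6\pi t$.

Inversion preserves $\Theta$, and so does step (b), by Lemma A.1. In step (a), the subtraction preserves the denominator, so it lowers $\Theta$ by at most $\pi$. The pole removal lowers the phase of the denominator by at most $\pi$, and hence $\Theta$ by at most $3\pi$. Thus $\Theta>2\pi t$ at the end. However, the stopping rule gives $\deg G=\frac12\deg E_G\le2t$, so $\Theta\le2\pi t$. This is a contradiction.

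Hence at most $\lfloor t/2\rfloor$ frequencies remain, and (A.1) gives $\nu(V)\le\frac32(2t+d)+g(\lfloor t/2\rfloor)$. The same bound holds for $V^+$, because $V^+(1/s)$ arises from $H(1/s)$ as $V$ does from $H$. Therefore
$$g(t)\le2g(\lfloor t/2\rfloor)+42t+6,$$
and $g(t)=O\big((t+1)\ln(t+2)\big)$.

**General functions.** Remove the poles of $H$ on $j\mathbb R\cup\{\infty\}$ using at most $n$ elements. If the remainder $\alpha/\beta$ is nonzero, factor its polynomial $E$ as $f(s)f(-s)$, where $f$ is real and has no roots in $\Re s>0$.

The even and odd parts $f_0,f_1$ of $f$ each vanish identically or have only imaginary roots. Indeed, either all roots of $f$ are imaginary and $f$ is even or odd, or $|f(s)|>|f(-s)|$ throughout $\Re s>0$. Consequently,
$$\frac\alpha\beta=\Big[\frac{f_0^2}{\beta(s)\beta(-s)}\Big]+\Big[\frac{-f_1^2}{\beta(s)\beta(-s)}\Big]$$
is a sum of at most two axial functions of degree at most $n$. By (A.1), $\nu(H)\le3n+2g(\lfloor n/2\rfloor)$. ∎

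## Appendix B. Proof of Lemma 6

With $u_l$ and $G_l$ as in Lemma 5, put $P_l:=G_l/u_l$, so that $P_0=P$. Equation (2) becomes $P_{l-1}=\psi(u_l^2,P_l)$, where
$$\psi(w,p)=p+1-\frac{w(p-1)^2}{2+w+wp}. \tag{B.1}$$
Its partial derivatives are
$$\psi_w=-\frac{2(p-1)^2}{(2+w+wp)^2},\qquad \psi_p=\frac{4(1+w)^2}{(2+w+wp)^2}. \tag{B.2}$$

*Part 1.* Let $s=j\omega_i$. For imaginary $u\ne0$ and $\Re F>0$, equation (8) gives
$$\Re\,\Phi(u,F)=\frac{|1+u^2|^2}{|2+u^2+uF|^2}\,\Re F ,$$
with a nonzero denominator. Since $|u_l|\ge4$ for $l>i$, downward induction shows that $G_i$ is analytic at $j\omega_i$ with positive real part. Thus $P_i=G_i/j$ is not real, and in particular $P_i\ne1$.

Put $J_l:=\frac12sP_l'(s)$, so that $J_{l-1}=w\psi_w+\psi_pJ_l$. At $l=i$ one has $w=-1$, and (B.1) and (B.2) give $P_{i-1}=2$ and $J_{i-1}=2$.

For $l=i-n$ with $1\le n<i$, one has $w=-16^{-n}$. Define
$$\epsilon_n:=16^{-n}(n+1)^2,\qquad \eta_n:=16^{-n}(n+3)/2 .$$
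Then $\sum_{n\ge1}\epsilon_n<0.3$ and $\sum_{n\ge1}\eta_n<0.14$. If $n+1\le P_l\le n+2$, the denominator in (B.1) is at least $2(1-\eta_n)\ge7/4$. Hence
$$0\le P_{l-1}-P_l-1\le\epsilon_n,\qquad 0\le J_{l-1}\le\epsilon_n+(1-\eta_n)^{-2}J_l .$$
Because $\sum\epsilon_n<1$, the assumed bounds on $P_l$ persist by induction. So $P_0$ is analytic at $j\omega_i$, with $i+1\le P_0\le i+2$ and $0\le J_0\le2.3/0.86^2<4$.

*Part 2.* Let $s=\sigma\in[\omega_{i+1},\omega_i]$. For $u>0$, the function $\Phi(u,F)$ is positive and increasing in $F\ge0$, and $\Phi(u,1)<1$. Thus $0<G_l\le1$ for all $l$, and $0<P_i\le4$. By (B.1), $0<P_{i-n}\le4+n$ for $0\le n\le i$. Since $u_{i-n}^2\le16^{-n}$,
$$i+4\ \ge\ P_0\ \ge\ i-\tfrac12\sum_{n\ge0}16^{-n}(n+3)^2\ >\ i-6 .$$

The velocity across the damper of $\mathcal L_m$ is $x=\prod_{l=1}^mt_l$, where
$$t_l=\frac{1+u_l^2}{2+u_l^2+u_lG_l}.$$
For $l\le i$, one has $1/t_l\le2+u_l\le2\exp(u_l/2)$, and $\sum_{l\le i}u_l\le4/3$. For $l>i$, one has $u_l\ge1$, so $1/t_l\le1+2/u_l$, and $\sum_{l>i}1/u_l\le4/3$. Therefore $x\ge2^{-i}\exp(-10/3)$, and $D^0=x^2/\sigma\ge\exp(-20/3)>\exp(-7)$. ∎

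## Appendix C. Proof of Lemma 7

The notation of Appendix A is used. By (1), it suffices to realize
$$H_{m,k}(s):=F_m(1/s)+ks=\frac{\alpha_{m,k}(s)}{\beta_m(s)},$$
where the fraction is in lowest terms.

The polynomial $E_{F_m}$ is nonzero and has degree at most $2\deg F_m\le4m$. By Lemma 6, it has roots of even multiplicity at all $\pm j\omega_i$. So $\deg F_m=2m$, and $H_{m,k}$ is axial, with $E$ proportional to $\prod_{i=1}^m(s^2+16^i)^2$. For $k>0$, the polynomial $\alpha_{m,k}$ has degree $2m+1$.

**Initial phases.** By Lemma 6,
$$H_{m,k}(j4^i)=j4^i\big(k-16^{-i}P(j\omega_i)\big),\qquad 16^{-i}P(j\omega_i)\le(i+2)16^{-i}\le4^{-i}.$$
Thus, for $k>4^{-i}$, one has $\alpha_{m,k}(j4^i)\ne0$, and (A.2) gives
$$\theta(\alpha_{m,k},4^i)=\theta(\beta_m,4^i)+\pi/2. \tag{C.1}$$

By (8), $\alpha_{m,1/8}(s)$ is a constant multiple of $(s^2+16)\,\alpha_{m-1,1}(s/4)$. No factor cancels, since this product has degree $2m+1$. At the zero $4j$ of the positive-real function $H_{m,1/8}$, the derivative is positive, so the limit in (A.2) is $0$. Hence
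$$\theta(\beta_m,4)=\pi/2+\theta(\alpha_{m-1,1},1)>\pi/2,$$
because a polynomial of odd degree has a real root.

For $2\le i\le m$, applying (C.1) to both sides of the same factorization gives $\theta(\beta_m,4^i)=\pi+\theta(\beta_{m-1},4^{i-1})$. By induction, $\theta(\beta_m,4^i)>(i-\frac12)\pi$. Therefore
$$\theta(\alpha_{m,k},4^i)>i\pi\qquad\text{whenever }1\le i\le m\text{ and }k>4^{-i}. \tag{C.2}$$

**Zero shifting.** Start from $H=H_{m,k}$. At each stage, write $H=\alpha/\beta$ in lowest terms and let $Z$ be its set of frequencies. Call $\Omega\in Z$ a *target* if $\Omega\ge4^{2r+2}$. The construction maintains $\deg E_H=4|Z|$, $\deg H\le2|Z|+1$, and, for every target $\Omega$,
$$\alpha(j\Omega)\ne0,\qquad \theta(\alpha,\Omega)>\pi\,\big|\{\Omega'\in Z:\Omega'\le\Omega\}\big|. \tag{C.3}$$
These conditions hold initially by (C.2), since $k>4^{-(2r+2)}$.

Suppose that a target remains. Applying (C.3) to $\max Z$ gives $\deg\alpha=2|Z|+1$. Since $\deg E_H<2\deg\alpha$, the function $H$ has a pole at infinity, with principal part $Ls$, say. The polynomial $\alpha_L=\alpha-Ls\beta$ has degree at most $2|Z|$, so its phase is at most $\pi|Z|$. By (C.3) and Lemma A.1, some $\alpha_\ell$ with $0<\ell\le L$ must vanish at $j\Omega$ for a target $\Omega$.

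Take the least such $\ell$, and let $Z_0$ be the set of targets at which $\alpha_\ell$ vanishes. Subtract $\ell s$ from $H$, remove the poles $\pm j\Omega$, $\Omega\in Z_0$, from the reciprocal, and invert again. This uses $1+2|Z_0|\le3|Z_0|$ elements and lowers the degree by at least $2|Z_0|$. The new frequency set is $Z\setminus Z_0$, and the new numerator is
$$\alpha_\ell(s)\Big/\prod_{\Omega\in Z_0}(s^2+\Omega^2).$$

At each remaining target, the subtraction preserves the phase by Lemma A.1. The division lowers it by $\pi$ for each smaller member of $Z_0$, which is also the decrease of the right-hand side in (C.3). All the conditions are therefore preserved.

When no target remains, at most $3m$ elements have been used and $|Z|=2r+1$. The remaining function has degree at most $4r+3$. ∎
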